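# A threshold for model bias in orthogonal extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal extension, the cryo-EM counterpart of molecular replacement, estimates an $N\times D$ matrix $A$ from $AA^*$ and a homologous matrix $B$. Anisotropic twicing (Bhamre, Zhang & Singer, 2017) removes its bias to first order when $N\ge D$. A real homolog usually lacks one part of the target and also carries a part that the target does not have. We ask whether one estimator can, on average, restore the first part and erase the second exactly. The answer depends on the shape of the matrix: this is possible if and only if $N\ge D-1$ in the real case and $N\ge D$ in the complex case. In that range we give a closed form estimator that is linear in $AA^*$ and allows a missing part of any size. Outside it, the smallest worst-case bias among all estimators is of order exactly $p^2q$, where $p$ and $q$ bound the missing and spurious parts. The construction rests on a matrix form of Newton's shell theorem, and the lower bound on Cayley's identity.

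## 1. Introduction

A density map computed with borrowed phases resembles the structure from which they were borrowed. In molecular replacement, atoms absent from the model appear at about half their height (Luzzati, 1953), and atoms wrongly included in it do not disappear. The usual remedies for this model bias are twicing (Main, 1979) and its weighted form (Read, 1986).

Let $A$ and $B$ be corresponding Fourier coefficients of the target and the homolog, and let $C=|A|^2$ be measured. We write
$$A=X+P,\qquad B=X+Q,$$
where $X$ comes from the common core, $P$ from the part that the homolog is missing, and $Q$ from its spurious part. The phase of $X$ is taken to be uniformly random, so an unbiased estimator of $A$ has mean $P$.

A toy example shows that twicing is only approximate. Let $|X|=1$. The twicing estimator $2|A|B/|B|-B$ has bias $-P|P|^2/8+O(|P|^5)$ when $Q=0$, and $Q|Q|^2/8+O(|Q|^5)$ when $P=0$. An older prescription, the $\beta$-synthesis of Ramachandran & Raman (1959), uses
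$$\frac{C}{\overline B}=(X+P)\,\frac{1+\overline PX}{1+\overline QX}. \tag{1}$$
For $|Q|<1$ the right side is holomorphic in $X$ on the closed unit disc, so its mean is exactly $P$.

In this paper we ask whether this exactness survives for matrices and, where it does not, how much bias must remain. The question comes from Kam's (1980) autocorrelation analysis, in which cryo-EM images determine $C=AA^*$ for certain $N\times D$ coefficient matrices $A$. Orthogonal extension (OE) completes this information with a homolog (Bhamre, Zhang & Singer, 2015). Theorem 4.1 answers the question for every shape. It exhibits a threshold which a first-order analysis cannot see.

The closest earlier result is that of Bhamre, Zhang & Singer (2017). Their anisotropic twicing estimator has bias $o(\|A-B\|)$ when $N\ge D$, and they propose a heuristic for $N<D$. Later work on Kam's method replaces the homolog by other information, such as two clean projections (Levin *et al.*, 2017), spatial constraints (Huang *et al.*, 2022) or a second dataset (Kileel *et al.*, 2025). We know of no earlier lower bound on the bias of OE.

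Several of our tools are classical. The determinantal potential of Sec. 3 belongs to the theory of multi-harmonic functions (Kashiwara & Vergne, 1978; Clerc, 2000). Coulembier & Kieburg (2015) study averages over Stiefel manifolds through invariant differential operators. For $N=1$ our problem is related to the description of functions with vanishing spherical means in an annulus (Epstein & Kleiner, 1993).

Sec. 2 sets up the model, and Sec. 3 states the shell identity and the estimator it yields. Sec. 4 contains the main theorem and the upper bounds. The shell identity and the lower bound are proved in the appendix (Sec. 6).

## 2. Orthogonal Extension with Missing and Spurious Parts

At spherical harmonic degree $l$, the coefficients of a molecule form a matrix with $D=2l+1$ columns and one row for each of $N_l$ radial basis functions. This matrix is real, after division by $i$ when $l$ is odd. We fix $l$ and treat real and complex matrices together.

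Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $K$ be $\mathrm O(D)$ or $\mathrm U(D)$ accordingly. Put
$$\theta=\begin{cases}1,&\mathbb F=\mathbb R,\\0,&\mathbb F=\mathbb C,\end{cases}\qquad N_0=D-\theta .$$
We assume $N_0\ge1$. This excludes only the real case $D=1$, where the missing information is a sign. Norms are Frobenius norms, $M_i$ is row $i$ of $M$, and $\prec$ is the positive definite order.

The probabilistic model is
$$X=FV,\qquad A=X+P,\qquad B=X+Q, \tag{2}$$
where $F,P,Q\in\mathbb F^{N\times D}$ are unknown and $V$ is Haar distributed on $K$. We write
$$G=XX^*=FF^*,\qquad C=AA^*,\qquad S=BB^*.$$
The theorem of Bhamre, Zhang & Singer (2017) concerns $P=0$. Their experiments, in which a subunit is added to the homolog, correspond to $Q=0$.

An estimator is a Borel function $h(C,B)$, and
$$\operatorname{Bias}(F,P,Q)=\mathbb E[h(C,B)-A]=\mathbb E[h(C,B)]-P.$$
Given an open ball $\mathcal O$ of cores, let $\Theta$ be the set of parameters with $F\in\mathcal O$, $\|P\|\le p$ and $\|Q\|\le q$. The *minimax bias* is
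$$\mathcal B(p,q)=\inf_h\,\sup_\Theta\|\operatorname{Bias}(F,P,Q)\|.$$
The infimum is over all estimators with $\sup_\Theta\mathbb E\|h(C,B)\|<\infty$. They may depend on $\mathcal O$, $p$ and $q$, and need not be continuous or equivariant.

## 3. The Shell Estimator

For $N\le D$ and $B$ of rank $N$, define
$$s=\frac{N_0-N}{1+\theta},\qquad \Psi(B)=(\det S)^{-s}S^{-1}B.$$
For one real row this is the Newtonian field $B/\|B\|^D$, whose average over a sphere enclosing the origin is zero. For matrices, the condition of enclosing the origin becomes $QQ^*\prec G$.

**Theorem 3.1.** *Let $N\le D$ and $QQ^*\prec G$. Then $B$ has rank $N$ for every $V$, and $\mathbb E[\Psi(B)]=0$. For every $P$,*
$$\mathbb E[C_{ij}\Psi_k(B)]=\frac{(\det G)^{-s}}{D}\big(\delta_{jk}P_i+\theta\,\delta_{ik}P_j\big). \tag{3}$$
*In particular,*
$$\mathbb E[C\,\Psi(B)]=\frac{N+\theta}{D}\,(\det G)^{-s}\,P. \tag{4}$$

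The proof is in Sec. 6.1. The right side of (4) does not involve the spurious part at all. When $N=N_0$ it does not involve the core either, and
$$\hat A=C(BB^*)^{-1}B \tag{5}$$
is exactly unbiased. For complex scalars this is (1). Any set of rows of (2) is again a model of the form (2), so taller matrices can be treated in blocks.

### 3.1. Algorithm 1: Orthogonal Extension without Model Bias

**Input:** $B$ and $C$, with $N\ge N_0$.

1. For each row index $i$, fix in advance a set $I$ of $N_0$ row indices containing $i$.
2. Compute $C_{II}(B_IB_I^*)^{-1}B_I$, and let $\hat A_i$ be its row indexed by $i$.

By Theorem 3.1, the output is unbiased whenever
$$Q_IQ_I^*\prec G_{II}\quad\text{for every chosen }I. \tag{6}$$

The algorithm also tolerates errors in the autocorrelation matrix. Suppose $C$ is replaced by $C+\Gamma$, where $\Gamma$ is integrable and independent of $V$. The output is linear in $C$ and $\mathbb E[\Psi]=0$, so it remains unbiased even if $\mathbb E[\Gamma]\ne0$.

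## 4. Minimax Bias: The Threshold

We can now determine the minimax bias for all shapes.

**Theorem 4.1.** *Let $F_0$ have rank $\min(N,D)$, and let $\mathcal O$ be any sufficiently small open ball centered at $F_0$. There are constants $\varepsilon,c_1,c_2>0$, depending on $\mathcal O$, with the following properties.*

*(a) If $N\ge N_0$, then $\mathcal B(p,q)=0$ for all $p>0$ and $q\le\varepsilon$. If also $N\le D$, a single estimator is unbiased for all $F,P,Q$ with $QQ^*\prec FF^*$.*

*(b) If $N<N_0$, then*
$$c_1\,p^2q\ \le\ \mathcal B(p,q)\ \le\ c_2\,p^2q\qquad(0<p,q\le\varepsilon).$$
*In particular, no estimator with locally bounded $\mathbb E\|h\|$ is unbiased on a neighborhood of $(F_0,0,0)$.*

Part (a) follows from Algorithm 1. If $N\le D$, then $QQ^*\prec G$ implies (6). If $N>D$, choose a fixed invertible $U$ such that any $N_0$ rows of $UF_0$ are independent. A generic $U$ will do, since $F_0$ has rank $D\ge N_0$. Apply the algorithm to $(UCU^*,UB)$ and multiply the output by $U^{-1}$. Condition (6) then holds for $F$ near $F_0$ and $Q$ small.

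The upper bound in (b) is proved in Sec. 4.2 and the lower bound in Sec. 6.2. If $\det G$ were known, (4) would give an unbiased estimator for every $N\le D$. The lower bound is therefore the cost of not knowing this one number.

### 4.1. Exact estimators that match anisotropic twicing

Let $N=D$ and $N_0\ge2$. For each pair $i,j$ fix a set $I$ of $N_0$ indices containing both, and let $\Psi^{ij}$ be the row of $(B_IB_I^*)^{-1}B_I$ indexed by $j$. For fixed real weights $c_{ij}$, consider
$$\hat A_i=B_i+\sum_j c_{ij}(C-S)_{ij}\Psi^{ij},\qquad \theta c_{ii}+\sum_jc_{ij}=D. \tag{7}$$
Applying (3) twice, the second time with $P$ replaced by $Q$, gives
$$\mathbb E[(C-S)_{ij}\Psi^{ij}]=\frac{1+\theta\delta_{ij}}D\,(P_i-Q_i).$$
Hence every estimator (7) is unbiased whenever $QQ^*\prec G$.

At $G=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$, anisotropic twicing multiplies row $i$ of the least squares correction $\hat A_{\rm LS}-B$, to leading order, by
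$$w_i=D\Big(\frac\theta2+\sum_j\frac{\lambda_j}{\lambda_i+\lambda_j}\Big)^{-1}.$$
(These are the weights derived in the appendix of Bhamre, Zhang & Singer (2017); the statement of their theorem has $\lambda_i^2$ in place of $\lambda_i$.) The least squares estimator is $JB$, where $J\succ0$ solves $JSJ=C$. Thus $(J-I)_{ij}=(C-S)_{ij}/(\lambda_i+\lambda_j)$ to first order in $(P,Q)$. Also $\Psi^{ij}=B_j/\lambda_j$ at $P=Q=0$.

The weights $c_{ij}=w_i\lambda_j/(\lambda_i+\lambda_j)$ satisfy the constraint in (7). They give an estimator that agrees with anisotropic twicing to first order at the chosen core, and is exactly unbiased at every core with $QQ^*\prec G$.

### 4.2. Optimal estimators in the setting $N<N_0$

Take $\mathcal O$ with closure inside the set of matrices of rank $N$, and define
$$h_1=B+\frac{D}{N+\theta}(C-S)S^{-1}B,\qquad h_2=(\det C)^s\,C\,\Psi(B).$$
Their biases $\beta_1(P,Q)$ and $\beta_2(P,Q)$ are smooth near $(0,0)$, with derivatives bounded uniformly over $F\in\mathcal O$. Both are odd in $(P,Q)$, because $h_m(C,-B)=-h_m(C,B)$ and $-V$ has the same law as $V$.

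For $q\le p$ we use $h_1$. Theorem 3.1 with $Q=0$ gives $\beta_1(P,0)=0$. Also $\beta_1(Q,Q)=0$, since $h_1=A$ when $A=B$. So the linear part of $\beta_1$ vanishes, and by oddness $\partial_Q\beta_1=O((p+q)^2)$. Integrating from $Q=0$ gives $\beta_1=O(p^2q)$.

For $p\le q$ we use $h_2$. Theorem 3.1 gives $\beta_2(0,Q)=0$. The part of $(\det C)^sC$ that is linear in $P$ is
$$(\det G)^s\big[H+s\operatorname{tr}(G^{-1}H)\,G\big],\qquad H=PX^*+XP^*.$$
Since $C-H$ is not random, (3) holds with $H$ in place of $C$. The part of $\mathbb E[h_2]$ that is linear in $P$ is therefore
$$\frac{N+\theta+s(1+\theta)}{D}\,P=P,$$
so $\partial_P\beta_2(0,Q)=0$. Oddness gives $\partial_P^2\beta_2=O(p+q)$, and Taylor's formula in $P$ gives $\beta_2=O(p^2q)$. This proves the upper bound in Theorem 4.1(b).

## 5. Conclusion

In cryo-EM the threshold reads $N_l\ge2l$. Since $N_l$ decreases with $l$, it separates the degrees of a reconstruction into two ranges. At low degrees, model bias can be removed exactly by linear algebra. At high degrees, an interaction between the missing and spurious parts leaves a bias of order $p^2q$ in the worst case, whatever estimator is used. The inequality $N_l\ge2l$ also occurs in Orthogonal Replacement (Bhamre, Zhang & Singer, 2015), where it comes from counting equations. Here it comes from the zeros of the polynomial in Cayley's identity.

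Our results concern bias in the model (2), and we have not tested the estimators on data. The variance of (5) can be large when $B$ is ill conditioned, which is a reason to consider the weights in (7). For $N>D$ our estimator depends on a choice of row blocks, and we do not know for which of these shapes a single estimator can serve all cores of full rank.

## 6. Appendix: Proofs of Theorems 3.1 and 4.1

We regard $\mathbb F^{N\times D}$ as a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY^*$. Polynomials on it may have complex coefficients. A function $f$ is *invariant* if $f(XU)=f(X)$ for all $U\in K$.

The gradient has entries $\nabla_{ia}=\partial/\partial X_{ia}$ in the real case. In the complex case,
$$\nabla_{ia}=\frac{\partial}{\partial\operatorname{Re}X_{ia}}+\sqrt{-1}\,\frac{\partial}{\partial\operatorname{Im}X_{ia}}.$$
A polynomial $m(Z)$ defines a differential operator $m(\nabla)$. The polynomial $(ZZ^*)_{ki}$ gives $\Delta_{ki}=\sum_a\nabla_{ka}\overline\nabla_{ia}$. These operators preserve invariance, and $\Delta=\sum_i\Delta_{ii}$ is the Laplacian.

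### 6.1. Expectation over a shifted orbit

If $w^*B=0$, then $w^*Gw=w^*QQ^*w$, so $w=0$. Thus $B$ has rank $N$.

Let $\phi(B)=\int_1^{\det S}t^{-s-1}dt$. Since $\nabla\log\det S=2S^{-1}B$, we have $\nabla\phi=2\Psi$. With $\Pi=B^*S^{-1}B$,
$$d(S^{-1}B)=S^{-1}\,dB\,(I-\Pi)-S^{-1}B\,dB^*\,S^{-1}B .$$
Substituting $\overline\nabla_{ia}B=(2-\theta)e_ie_a^T$ and $\overline\nabla_{ia}B^*=\theta e_ae_i^T$ gives
$$\sum_a\overline\nabla_{ia}(S^{-1}B)_{ka}=\big[(2-\theta)(D-N)-\theta\big](S^{-1})_{ki}=2s\,(S^{-1})_{ki}.$$
On the other hand,
$$\sum_a(S^{-1}B)_{ka}\overline\nabla_{ia}(\det S)^{-s}=-2s(\det S)^{-s}(S^{-1})_{ki}.$$
By the product rule, $\Delta_{ki}\phi=0$ for all $k,i$.

Now consider
$$u_0(Q)=\mathbb E[\phi(X+Q)],\qquad u_1(Q)=\mathbb E[\phi(X+Q)\,X].$$
These functions are real analytic on the convex set $\{QQ^*\prec G\}$ and are annihilated by every $\Delta_{ki}$. They satisfy $u_0(QU)=u_0(Q)$ and $u_1(QU)=u_1(Q)U$ for $U\in K$. Their homogeneous Taylor components at $0$ inherit these properties.

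Let $v$ be a component of $u_0$ of positive degree, or an entry of a component of $u_1$ of degree other than one. By Lemma 6.1, $v=\sum_{k,i}(QQ^*)_{ki}v_{ki}$ for some polynomials $v_{ki}$. Hence
$$\overline v(\nabla)v=\sum_{k,i}\overline{v_{ki}}(\nabla)\,\Delta_{ik}v=0.$$
At the origin the left side is $\sum_\alpha\alpha!\,|v_\alpha|^2$, where $v_\alpha$ are the coefficients of $v$ in real coordinates. So $v=0$. By analyticity and Lemma 6.1, $u_0$ is constant and $u_1(Q)=\Lambda Q$ for a constant $N\times N$ matrix $\Lambda$.

Applying $\nabla_{kb}$ to $u_0$, $\overline{u_1}$ and $u_1$, we obtain $\mathbb E[\Psi(B)]=0$ and
$$2\,\mathbb E[\overline X_{ja}\Psi_{kb}]=(2-\theta)\overline\Lambda_{jk}\delta_{ab},\qquad 2\,\mathbb E[X_{ja}\Psi_{kb}]=\theta\Lambda_{jk}\delta_{ab}.$$
To find $\Lambda$, set $Q=0$, sum over $a=b$, and use $\Psi(X)X^*=(\det G)^{-s}I$. With $\gamma=(\det G)^{-s}/D$, the result is
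$$\mathbb E[\overline X_{ja}\Psi_{kb}]=\gamma\,\delta_{jk}\delta_{ab},\qquad \mathbb E[X_{ja}\Psi_{kb}]=\theta\gamma\,\delta_{jk}\delta_{ab}.$$
Finally,
$$C_{ij}=(G+PP^*)_{ij}+\sum_a\big(P_{ia}\overline X_{ja}+X_{ia}\overline P_{ja}\big).$$
This gives (3), and summing over $j=k$ gives (4). ∎

### 6.2. Lower bound when $N<N_0$

We integrate the error of an estimator against a test function with two properties. The integral is controlled by the bias, and it has the same nonzero value for every estimator.

Let $0<p,q\le1$, and let $h$ be any estimator allowed in the definition of $\mathcal B(p,q)$. Put
$$\delta=\sup_\Theta\|\operatorname{Bias}\|,\qquad g(A,B)=h(AA^*,B)-A.$$
Constants $c$ below do not depend on $h$, $p$ or $q$.

Let $\mathcal V=\{FU:F\in\mathcal O,\ U\in K\}$. Since $\mathcal O$ consists of matrices of rank $N$, we have $\mathcal V=\{X:XX^*\in\mathcal G\}$ for an open set $\mathcal G$ of positive definite matrices. The law of $FV$ depends only on $FF^*$, so the bounds on the bias and on $\mathbb E\|h\|$ hold for all $F\in\mathcal V$.

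By invariance of Lebesgue measure, $\int_{\mathcal V}\|g(X+P,X+Q)\|\,dX$ is bounded over $\|P\|\le p$ and $\|Q\|\le q$. Integrating also in $P$, with $Q$ fixed, shows that $g$ is locally integrable on the open set
$$\mathcal D=\{(X+P,X+Q):X\in\mathcal V,\ \|P\|<p,\ \|Q\|<q\}.$$

Let $\mathcal W_k$ be the complex span of the functions $\partial^\alpha\psi$, where $|\alpha|\le k$ and $\psi\in C_c^\infty(\mathcal V)$ is invariant.

**Step 1: integrals controlled by the bias.** Put $r=\min(p,q)/2$. We claim that for $f\in\mathcal W_k$ with $k\le2$, and for $\|P\|\le p/2$ and $\|Q\|\le q/2$,
$$\Big\|\int g(X+P,X+Q)f(X)\,dX\Big\|\le c_f\,\delta\,r^{-k}. \tag{8}$$

For invariant $\psi\in C_c^\infty(\mathcal V)$ and $\|Z\|<r$, let
$$u_\psi(Z)=\int g(X+P,X+Q)\,\psi(X-Z)\,dX=\int\psi(F)\operatorname{Bias}(F,P+Z,Q+Z)\,dF.$$
The first expression shows that $u_\psi$ is smooth and that $\Delta u_\psi=u_{\Delta\psi}$. The second shows that $\|u_\psi\|\le\delta\|\psi\|_{L^1}$. Since $\Delta\psi$ and $\Delta^2\psi$ are also invariant, the functions $u_\psi$, $\Delta u_\psi$ and $\Delta^2u_\psi$ are all bounded by $c_\psi\delta$ on $\|Z\|<r$.

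We use the interior estimate (Gilbarg & Trudinger, 2001, §3.4)
$$|\nabla u(z)|\le c\big(t^{-1}\sup|u|+t\sup|\Delta u|\big),$$
where the suprema are over the ball of radius $t$ about $z$. Apply it entrywise with $t=r/2$, first to $u_\psi$ and $\Delta u_\psi$ at points $\|z\|<r/2$, and then to the first derivatives of $u_\psi$ at $0$. This gives $\|\partial^\alpha u_\psi(0)\|\le c_\psi\delta r^{-|\alpha|}$ for $|\alpha|\le2$. Up to sign, $\partial^\alpha u_\psi(0)$ is the integral in (8) with $f=\partial^\alpha\psi$, so the claim follows.

**Step 2: integrals independent of the estimator.** Let $Y(A,B)=A\,\Omega(A,B)$, where $\Omega$ is smooth, has compact support in $\mathcal D$, and takes skew-Hermitian values in $\mathbb F^{D\times D}$. Then
$$\iint g\,\operatorname{div}_AY\,dA\,dB=\iint Y\,dA\,dB. \tag{9}$$

To see this, expand $\Omega$ in a real basis, which reduces to $\Omega=\eta(A,B)\Omega_0$ with $\eta$ real and $\Omega_0$ constant. The map $A\mapsto Ae^{t\Omega_0}$ preserves both $AA^*$ and Lebesgue measure. Thus
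$$\iint h(AA^*,B)\,\eta(Ae^{t\Omega_0},B)\,dA\,dB$$
is constant for small $t$. Its derivative at $t=0$ is $\iint h\operatorname{div}_AY$, which therefore vanishes. The remaining term $-A$ of $g$ gives $\iint Y$ by integration by parts.

For the last two steps, fix a nonzero $M\in\mathbb F^{N\times D}$, and take $\psi_1$ and $Y_0$ from Lemma 6.2. Fix also a smooth radial probability density $\rho$ on $\mathbb F^{N\times D}$ supported in the ball of radius $1/2$. Let $\rho_t$ be the density of $tE$ when $E$ has density $\rho$.

**Step 3: the case $q\le p$.** With $E=A-B$, take
$$Y=\psi_1(B)\,\rho_p(E)\,A\,(E^*M-M^*E).$$
This field satisfies the hypotheses of Step 2, and
$$\operatorname{div}_AY=\psi_1(B)\operatorname{div}_E\big[\rho_p(E)(B+E)(E^*M-M^*E)\big].$$
For fixed $E$, this is a linear combination of $\psi_1(B)$ and the real coordinates of $\psi_1(B)B$. All of these functions lie in $\mathcal W_1$. The coefficients are bounded by $c(\rho_p+p\|\nabla\rho_p\|)$, whose integral over $E$ does not depend on $p$. By (8) with $(X,P,Q)=(B,E,0)$, the left side of (9) has norm at most $c\delta/q$.

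On the right side, write $A=B+E$. The contribution of the summand $B$ vanishes because $\rho$ is even. With $\tau=\int|E_{11}|^2\rho\,dE>0$, radial symmetry gives
$$\int\rho_p\,EE^*\,dE=D\tau p^2I,\qquad\int\rho_p\,EM^*E\,dE=\theta\tau p^2M.$$
Hence $\iint Y=N_0\tau p^2M\int\psi_1$. Since $\int\psi_1\ne0$, we get $\delta\ge c_1p^2q$.

**Step 4: the case $p\le q$.** With $Q=B-A$, take $Y=\rho_q(Q)Y_0(A)$. This field also satisfies the hypotheses of Step 2, and
$$\operatorname{div}_AY=\rho_q(Q)\operatorname{div}Y_0(A)-\langle\nabla\rho_q(Q),Y_0(A)\rangle .$$
By Lemma 6.2 and (8) with $X=A$ and $P=0$, the left side of (9) has norm at most
$$c\delta\,(p^{-1}+q^{-1}p^{-2})\le\frac{2c\delta}{p^2q}.$$
The right side is the fixed nonzero matrix $\int Y_0$. Again $\delta\ge c_1p^2q$. Taking the infimum over $h$ completes the proof of Theorem 4.1. ∎

### 6.3. Lemmas

**Lemma 6.1.** *Let $f$ be a polynomial map on $\mathbb F^{N\times D}$, and let $U$ range over $K$. Below, $\pi_0$ and $\pi$ denote polynomial maps of the appropriate sizes.*

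1. *If $f$ is scalar and invariant, then $f(Z)=\pi_0(ZZ^*)$.*
2. *If $f$ is a row vector and $f(ZU)=f(Z)U$, then $f(Z)=\pi(ZZ^*)Z$.*
3. *If $f$ is $D\times D$ and $f(ZU)=U^*f(Z)U$, then $f(Z)=\pi_0(ZZ^*)I+Z^*\pi(ZZ^*)Z$.*

*Proof.* Statement 1 is the first fundamental theorem of invariant theory (Weyl, 1939), which holds for any number of rows. Adjoin rows $x,y$ to $Z$ and apply it to $f(Z)y^*$ or to $xf(Z)y^*$. Keep the terms that are linear in the entries of $y^*$ and, in the second case, also in those of $x$. These are invariant multiples of $Z_jy^*$ in the first case, and of $xy^*$ or $(xZ_i^*)(Z_jy^*)$ in the second. ∎

The second lemma uses two standard formulas (Faraut & Korányi, 1994, Chapters VII and XVI). Let $\Box$ be the constant coefficient operator on Hermitian $N\times N$ matrices over $\mathbb F$ defined by $\Box e^{\operatorname{tr}\xi S}=(\det\xi)e^{\operatorname{tr}\xi S}$. Cayley's identity states that, for $S\succ0$,
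$$\Box(\det S)^t=b(t)(\det S)^{t-1},\qquad b(t)=\prod_{j=0}^{N-1}\Big(t+\frac j{1+\theta}\Big). \tag{10}$$
The Wishart integration formula states that, for $N\le D$ and some constant $\kappa>0$,
$$\int f(XX^*)\,dX=\kappa\int_{S\succ0}f(S)(\det S)^s\,dS. \tag{11}$$
The exponent $s$ is the same as in Sec. 3.

**Lemma 6.2.** *Let $N<N_0$ and $M\ne0$, and let $\chi\in C_c^\infty(\mathcal G)$ be nonnegative and nonzero. Define*
$$\psi_m(X)=(\Box^m\chi)(XX^*),\qquad R(X)=\det(XX^*)\big(I-X^*(XX^*)^{-1}X\big),\qquad Y_0=\psi_2MR.$$

1. *The entries of $\psi_1(X)X$ lie in $\mathcal W_1$.*
2. *The entries of $Y_0$ lie in $\mathcal W_2$, and $\operatorname{div}Y_0\in\mathcal W_1$.*
3. *$Y_0(X)=X\Omega(X)$ for a smooth skew-Hermitian $\Omega$ with compact support in $\mathcal V$.*
4. *$\int\psi_1\,dX\ne0$ and $\int Y_0\,dX\ne0$.*

*Proof.* Use real coordinates on Hermitian matrices that are orthonormal for $\operatorname{tr}\xi S$. Put
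$$\chi_\beta(X)=(\partial^\beta\chi)(XX^*),\qquad e_\xi(X)=e^{\operatorname{tr}\xi XX^*}.$$
The $\chi_\beta$ are invariant functions in $C_c^\infty(\mathcal V)$. For a polynomial map $f$ and finitely many polynomial maps $m_\beta$, we have the implication
$$(\det\xi)^n f\,e_\xi=\sum_\beta\xi^\beta m_\beta(\nabla)e_\xi\ \text{ for all }\xi\quad\Longrightarrow\quad\psi_nf=\sum_\beta m_\beta(\nabla)\chi_\beta. \tag{12}$$
Indeed, at a fixed $X$, the conclusion is a linear relation among finitely many derivatives of $\chi$ at $XX^*$. The hypothesis says that this relation holds for all exponentials, so its coefficients vanish.

(1) We have $\nabla e_\xi=2\xi Xe_\xi$, and so $(\det\xi)Xe_\xi=\frac12\operatorname{adj}(\xi)\nabla e_\xi$. Now apply (12).

(2) Let $\mathcal M$ be the space of finite sums $\sum_\beta\xi^\beta m_\beta(\nabla)e_\xi$ with scalar polynomials $m_\beta$. It is closed under conjugation, differentiation in $X$, and multiplication by polynomials in $\xi$. We first show that, for every minor $\mu$ of $X$ or $\overline X$, including the empty minor $1$,
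$$(\det\xi)\,\mu\,\mathcal M\subset\mathcal M. \tag{13}$$

By conjugation we may take a minor of $X$. Every derivative of a minor is a constant multiple of a minor. By Leibniz's rule, it is therefore enough to show that $(\det\xi)\mu e_\xi\in\mathcal M$.

Each monomial of a minor uses a column at most once, and $(\xi X)_{ia}$ depends only on column $a$ of $X$. Hence
$$\det(\nabla_{IJ})\,e_\xi=\det\big((2\xi X)_{IJ}\big)e_\xi,$$
so every minor of $\xi X$, multiplied by $e_\xi$, lies in $\mathcal M$. For invertible $\xi$, the Cauchy–Binet formula gives
$$\det(X_{IJ})=\sum_{I'}\det\big((\xi^{-1})_{II'}\big)\det\big((\xi X)_{I'J}\big).$$
By Jacobi's complementary minor formula, $(\det\xi)\det((\xi^{-1})_{II'})$ is a polynomial in $\xi$. This proves (13) for invertible $\xi$, and by continuity for all $\xi$.

Let $X^{(a)}$ be $X$ with the row $e_a^T$ appended. The Schur complement formula gives $R_{ab}=\det(X^{(a)}X^{(b)*})$. By Cauchy–Binet, this is a signed sum of products of a minor of $X$ and a minor of $\overline X$. Two applications of (13) now yield $D\times D$ polynomial matrices $m_\beta$ with
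$$(\det\xi)^2R\,e_\xi=\sum_\beta\xi^\beta m_\beta(\nabla)e_\xi .$$

Evaluate this identity at $XU$, using $R(XU)=U^*R(X)U$ and the invariance of $e_\xi$. We see that it remains true when each $m_\beta(Z)$ is replaced by $Um_\beta(ZU)U^*$. After averaging over $U\in K$, we may assume that $m_\beta(ZU)=U^*m_\beta(Z)U$. Lemma 6.1 and (12) then give
$$Y_0=\sum_\beta M\,m_\beta(\nabla)\chi_\beta,\qquad m_\beta(Z)=\pi_{0\beta}(ZZ^*)I+Z^*\pi_\beta(ZZ^*)Z .$$
Polynomials in the $\Delta_{ki}$ preserve invariant test functions, so the entries of $Y_0$ lie in $\mathcal W_2$.

The divergence is $\operatorname{Re}\sum_{i,a}\overline\nabla_{ia}(Y_0)_{ia}$. Inside the real part, the operator acting on $\chi_\beta$ corresponds to the polynomial
$$\operatorname{tr}\big(Mm_\beta(Z)Z^*\big)=\operatorname{tr}\Big(MZ^*\big[\pi_{0\beta}(ZZ^*)I+\pi_\beta(ZZ^*)ZZ^*\big]\Big).$$
This is linear in $Z^*$ with invariant coefficients. Hence $\operatorname{div}Y_0\in\mathcal W_1$.

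(3) Let $L=X^*(XX^*)^{-1}MR$. Then $XL=MR$. Also $XL^*=0$, because $R=R^*$ and $XR=0$. Take $\Omega=\psi_2(L-L^*)$.

(4) Put $a=\kappa\int\chi(S)(\det S)^{s-1}dS>0$. The average of $R$ over the orbit of $X$ is $(1-N/D)\det(XX^*)I$. By (11), integration by parts and (10),
$$\int\psi_1\,dX=(-1)^Nb(s)\,a,\qquad\int Y_0\,dX=\Big(1-\frac ND\Big)\,b(s+1)\,b(s)\,a\,M.$$
The hypothesis $N<N_0$ says exactly that $s>0$. Then $b(s)$ and $b(s+1)$ are positive, and both integrals are nonzero. ∎
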